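# A short proof of the convergence of maximum likelihood estimators for conditionally identically distributed sequences

Claude

*Autonomous unpublished manuscript*

**Abstract:** Bissiri and Walker (2025) showed that, for a concave log likelihood, the maximum likelihood estimator from a conditionally identically distributed sequence converges almost surely. We give a short proof which needs neither of their two envelope conditions. The parameter space is convex and finite dimensional, log likelihood ratios are integrable, and the likelihood is continuous, vanishes at infinity, and is strictly log-concave where positive on the closure of the parameter space. An example shows that strictness on the closure cannot be omitted. The proof locates the estimator by finitely many likelihood comparisons. This gives both convergence and measurability, without uniform convergence and without a separate argument at the boundary.

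**Keywords and phrases:** concavity, MLE, strong consistency.

## 1. Introduction

Conditional identity in distribution, studied in [1], is a weakening of exchangeability under which the empirical distribution still has a random limit $\mu$. This makes conditionally identically distributed (c.i.d.) sequences a basis for Bayesian inference through prediction; see [5]. Bissiri and Walker [2] obtain a prior on a parameter space as the law of the limit of the maximum likelihood estimator (MLE). Their main result, Theorem 3.2 of [2], says that this limit exists for strictly log-concave likelihoods under regularity conditions. Its proof follows Wald [12], with local envelopes, an envelope at infinity, and two covering arguments.

For concave criteria a shorter route is known; see [6], [9] and [7]. The closest version is Theorem 1 of Brunel [3], which allows constraints and a random limit. One first upgrades pointwise convergence to locally uniform convergence by [10, Theorem 10.8], which rests on an equi-Lipschitz estimate. One then traps the maximizer inside a small sphere, and proves measurability separately. This route needs a criterion which is finite and concave on an open set containing the maximizer, and that can fail in the setting of [2]. Boundary maximizers can be handled by adding the theory of epi-convergence, [11, Theorems 7.17 and 7.33].

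The aim of this paper is to replace all these steps by one observation. Take a small cube close to the maximizer of the limiting criterion. If the MLE were far away, moving the cube halfway towards a suitable point in the direction of the MLE would give a cube on which the likelihood is still high. The new cube contains a point of a fixed lattice, and at that point the limiting criterion is low. Only finitely many lattice points can arise, so the ordinary strong law excludes them all. No two criteria are compared uniformly, and the position of the boundary plays no role.

The ingredients have precedents. Trapping a maximizer by concavity is the idea of [7, Lemma 2], and discarding regions by comparing function values is familiar in derivative-free optimization, [8]. For convex functions on the real line, Ferger [4] derives both continuity and measurability of a unique minimizer from comparisons of values. The deterministic convergence statement that we obtain also follows from [11]. What we offer is the lattice argument, Lemma 5.2, which we have not found in the literature, and the resulting proof.

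Section 2 gives the background. Section 3 states the theorem and compares it with that of [2]. Section 4 contains illustrations, and Section 5 the proof.

## 2. Preliminaries

Let $X_{1:\infty}=(X_1,X_2,\dots)$ be real random variables on $(\Omega,\mathscr F,\mathrm P)$, and write $X_{1:n}=(X_1,\dots,X_n)$.

**Definition 2.1.** The sequence $X_{1:\infty}$ is *c.i.d.* if, for every $n\ge0$, the variables $X_k$, $k>n$, have a common conditional distribution given $X_{1:n}$. For $n=0$ this means that they are identically distributed.

As in [2], the probabilistic input is the scalar strong law.

**Theorem 2.2** (Berti, Pratelli and Rigo [1])**.** *If $X_{1:\infty}$ is c.i.d., there is a random probability measure $\mu$ with the following property. Every Borel function $g$ with $\mathbb E|g(X_1)|<\infty$ is almost surely $\mu$-integrable, and*

$$\frac1n\sum_{i=1}^n g(X_i)\to\int g\,\mathrm d\mu\qquad\text{a.s. and in }L^1. \tag{1}$$

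Convergence is Theorem 2.2 of [1], and the limit is identified for indicators after Lemma 2.4 there. The identification extends to all integrable $g$, because the limit and the integral are both linear in $g$ and have $L^1$ norm at most $\mathbb E|g(X_1)|$.

Throughout, $\|\cdot\|$ is the maximum norm, cubes are closed with sides parallel to the axes, and concave functions take values in $[-\infty,\infty)$. We use two elementary facts.

- **(a)** The upper level sets of a concave function are convex. In particular, its minimum over a cube is attained at a vertex.
- **(b)** If $U$ is the interior of a convex set and $z$ is in the closure of that set, then $(1-s)z+sU\subset U$ for $0<s\le1$ [10, Theorem 6.1].

## 3. Main results

Let $f(\cdot,\theta)$, $\theta\in\Theta$, be Borel probability densities with respect to a sigma-finite measure $\nu$ on $\mathbb R$. For $\theta_0\in\Theta$, put

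$$M_n(\theta)=\frac1n\sum_{i=1}^n\{\log f(X_i,\theta)-\log f(X_i,\theta_0)\},$$

$$M(\theta)=\int\{\log f(x,\theta)-\log f(x,\theta_0)\}\,\mu(\mathrm dx).$$

**Theorem 3.1.** *Let $B$ be a Borel set with $\mathrm P(X_1\in B)=1$, and suppose that:*

1. *The sequence $X_{1:\infty}$ is c.i.d.*
2. *The set $\Theta\subset\mathbb R^d$ is nonempty and convex.*
3. *For $x\in B$, the function $\log f(x,\cdot)$ is finite, continuous and strictly concave on $\Theta$.*
4. *Either $\Theta$ is closed or, for $x\in B$, the function $f(x,\cdot)$ has a continuous extension to $\overline\Theta$, still denoted by $f$, whose logarithm is strictly concave where it is finite.*
5. *Either $\Theta$ is bounded or, for $x\in B$, $f(x,\theta)\to0$ as $\|\theta\|\to\infty$.*
6. *$\mathbb E|\log f(X_1,\theta)-\log f(X_1,\theta')|<\infty$ for all $\theta,\theta'\in\Theta$.*

*Then, for every $\theta_0\in\Theta$:*

1. *For each $n\ge1$ there is an almost surely unique random variable $\hat\theta_n=\hat\theta_n(X_{1:n})$ in $\overline\Theta$ with $M_n(\hat\theta_n)=\sup_\Theta M_n$ a.s.*
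2. *There is an almost surely unique random variable $T$ in $\overline\Theta$ with $M(T)=\sup_\Theta M$ a.s.*
3. *$\hat\theta_n\to T$ a.s.*

*Neither $\hat\theta_n$ nor $T$ depends on $\theta_0$.*

This is Theorem 3.2 of [2] without its conditions 7 and 8, which require integrable envelopes locally and at infinity. Two conventions have been made explicit.

First, $\log f$ is finite on $\Theta$, as it must be if $\log f(\cdot,\theta_0)$ is to be subtracted for every $\theta_0\in\Theta$. The likelihood may still vanish on $\overline\Theta\setminus\Theta$, so a model with zeros on the boundary is covered by taking $\Theta$ to be its relative interior.

Second, when $\Theta$ is not closed, [2] replaces $f$ by its extension and argues with strictly concave functions on a closed set. We therefore read its strict concavity assumption as applying to the extension. If strictness is required only on $\Theta$, the uniqueness assertions are false, as Section 4.2 shows. Nothing else is lost, because our proof uses strictness only for uniqueness. With mere concavity in conditions 3 and 4, it shows that almost surely the maximizers exist and that, whenever $M$ has only one maximizer, every sequence of maximizers of $M_n$ converges to it.

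## 4. Illustrations

### 4.1. Normal and Bernoulli models

For the model $N(\theta,1)$ with $\Theta=\mathbb R$, condition 6 says that $\mathbb E|X_1|<\infty$. Condition 8 of [2] involves

$$\sup_{|\theta'|>\rho}\log f(X_1,\theta')-\log f(X_1,\theta),$$

which equals $(X_1-\theta)^2/2$ when $|X_1|>\rho$. That condition thus forces a second moment, so removing it gives a strictly stronger theorem.

For the Bernoulli model take $B=\{0,1\}$ and $\Theta=(0,1)$. Then $T=\mu(\{1\})$, which can equal $0$ or $1$ with positive probability. The log likelihood has no finite concave extension to a neighbourhood of $[0,1]$. Hence the hypotheses of [3] fail, while those of Theorem 3.1 hold.

### 4.2. Strictness on the boundary

Let $\Theta=(0,1)\times(1,2)$, write $\theta=(a,b)$, and let $\nu$ be $\delta_0$ plus Lebesgue measure on $(0,\infty)$. Consider the densities

$$f(x,\theta)=\begin{cases}1-a^3/b,&x\le0,\\ a^3b\,x\,e^{-bx},&x>0.\end{cases}$$

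They extend continuously to $\overline\Theta$, and $\log f(x,\cdot)$ is strictly concave on $\Theta$ for every $x$. This is clear for $x>0$. For $x\le0$ it holds because the Hessian of $a^3/b$ has positive diagonal and determinant $3a^4/b^4>0$.

Take $X_i=0$ for all $i$. All the integrability conditions of [2] then hold trivially. However, $M_n$ and $M$ both equal $\log(1-a^3/b)$ up to a constant. They have no maximizer in $\Theta$, and every point of $\{0\}\times[1,2]$ is a maximizer in $\overline\Theta$.

## 5. Proof of Theorem 3.1

The theorem is trivial if $\Theta$ is a single point. Otherwise, choose affine coordinates on the affine hull of $\Theta$ so that the interior $U$ of $\Theta$ contains the cube $Q_0=[-1,1]^d$. Put

$$C=\overline\Theta,\qquad D=U\cap\mathbb Q^d,\qquad h(x,\theta)=\log f(x,\theta)-\log f(x,0).$$

For $x\in B$, the function $h(x,\cdot):C\to[-\infty,\infty)$ is continuous and concave, and $h(x,0)=0$.

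The first lemma provides the maximizers.

**Lemma 5.1.** *Assume conditions 2–5. Let $\gamma$ be a probability measure on $B$ such that $h(\cdot,v)$ is $\gamma$-integrable for each vertex $v$ of $Q_0$. Then*

$$G(\theta)=\int h(x,\theta)\,\gamma(\mathrm dx)$$

*is concave and upper semicontinuous on $C$. It has exactly one maximizer $t$, and $G(t)=\sup_\Theta G$.*

*Proof.* Let $K(x)=-\min_{Q_0}h(x,\cdot)\ge0$, which is integrable by (a). For $\theta\in C\setminus\{0\}$, the origin lies between $\theta$ and $w=-\theta/\|\theta\|\in Q_0$. Concavity gives $h(x,\theta)+\|\theta\|h(x,w)\le0$, and so

$$h(x,\theta)\le K(x)\|\theta\|. \tag{2}$$

Thus $G$ is well defined and concave, and it is upper semicontinuous by Fatou's lemma.

Suppose that $\theta_k\in C$ and $\|\theta_k\|\to\infty$. By condition 5, for each $x\in B$ there is $R>0$ such that $h(x,\cdot)\le-1$ at the points of $C$ with norm $R$. Concavity on the segment from $0$ to $\theta_k$ then gives $h(x,\theta_k)/\|\theta_k\|\le-1/R$ for large $k$. By (2) and Fatou's lemma,

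$$\limsup_k\frac{G(\theta_k)}{\|\theta_k\|}\le\int\limsup_k\frac{h(x,\theta_k)}{\|\theta_k\|}\,\gamma(\mathrm dx)<0.$$

Hence the closed set $\{G\ge0\}$ is bounded. It contains $0$, so $G$ has a maximizer $t$. For $0<s<1$ we have $(1-s)t\in U$ by (b), and $G((1-s)t)\ge(1-s)G(t)$. Therefore $G(t)=\sup_\Theta G$.

If there were two maximizers, $h(x,\cdot)$ would be finite at both for $\gamma$-almost every $x$. Strict concavity would then make $G$ larger at their midpoint. □

The second lemma shows that finitely many comparisons locate a maximizer.

**Lemma 5.2.** *Let $G$ be concave and upper semicontinuous on $C$ and finite at the vertices of $Q_0$, with a unique maximizer $t$. For each $\epsilon>0$ there are finite sets $F,V\subset D$ such that*

$$G(b)<G(v)\qquad\text{for all }b\in F,\ v\in V, \tag{3}$$

*and every concave function $H$ on $C$ which satisfies the same inequalities has all its maximizers at distance less than $3\epsilon$ from $t$.*

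*Proof.* The shell $S=\{\theta\in C:\epsilon\le\|\theta-t\|\le2\epsilon\}$ is compact and omits $t$, so $\sup_SG<G(t)$, with $\sup\emptyset=-\infty$. For small $s>0$, the cube $(1-s)t+sQ_0$ lies in $U$ and within distance $\epsilon$ of $t$, and on it

$$G\ge(1-s)G(t)+s\min_{Q_0}G>\sup_SG.$$

Inside it choose a cube $Q$ with rational vertices and side $2r>0$. Let $V$ be the set of vertices of $Q$, and let $F=S\cap U\cap r\mathbb Z^d$. Then (3) holds.

Suppose that $H$ has a maximizer $t'$ with $\|t'-t\|\ge3\epsilon$. The convex set $A=\{H\ge\min_VH\}$ contains $Q$ and $t'$, so it contains a point $z$ with $\|z-t\|=3\epsilon$. Consider the cube $(Q+z)/2$. It lies in $A$ by convexity, in $U$ by (b), and in $S$ because its points are at distance between $(3\epsilon-\epsilon)/2$ and $(3\epsilon+\epsilon)/2$ from $t$. Its side is $r$, so it contains a point $b$ of $r\mathbb Z^d$. Then $b\in F$ and $H(b)\ge\min_VH$, so $H$ violates (3). □

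*Proof of Theorem 3.1.* By condition 6 and Theorem 2.2, changing $\theta_0$ shifts $M_n$ and $M$ by almost surely finite constants. We may therefore take $\theta_0=0$.

Since $D$ is countable, Theorem 2.2 gives an event $\Omega_0$ of probability one on which all $X_i$ belong to $B$, $\mu(B)=1$, and

$$h(\cdot,q)\in L^1(\mu),\qquad M_n(q)\to M(q)\qquad\text{for every }q\in D. \tag{4}$$

On $\Omega_0$, apply Lemma 5.1 to the empirical measure and to $\mu$. This gives the unique maximizers $\hat\theta_n$ and $T$.

For convergence, fix $\omega\in\Omega_0$ and $\epsilon>0$, and apply Lemma 5.2 to $G=M$. By (4), $M_n$ satisfies the finitely many strict inequalities (3) for all large $n$. For these $n$ we have $\|\hat\theta_n-T\|<3\epsilon$.

For measurability, let $O\subset\mathbb R^d$ be open. The events

$$\{\omega\in\Omega_0: M(b)<M(v)\text{ for all }b\in F,\ v\in V\},\qquad F,V\subset D\text{ finite},$$

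form a countable family. By Lemma 5.2, each $\omega\in\Omega_0$ with $T(\omega)\in O$ belongs to one of them on which $T$ stays in $O$. So $\{\omega\in\Omega_0:T(\omega)\in O\}$ is a countable union of events. The same argument, with $M_n$ in place of $M$ and $B^n$ in place of $\Omega_0$, shows that $\hat\theta_n$ is a Borel function of the sample. Setting $T=0$ off $\Omega_0$ and $\hat\theta_n=0$ off $B^n$ completes the proof. □
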